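# Quadratic Error Growth and Divergence of the Decentralized Lanczos Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized Lanczos algorithm (DLA) of Penna and Stańczak estimates sample covariance eigenvalues over a network by average consensus. Its original analysis left the accumulation of consensus errors open. We determine the worst-case amount by which its largest estimate, taken without removal of spurious values, exceeds the largest eigenvalue. For every symmetric positive semidefinite consensus matrix with entrywise relative error $\epsilon$, this excess is $\Theta(\epsilon M^2)$ times the trace after $M$ iterations, for $M$ between an absolute constant and $c/\sqrt\epsilon$. If the recurrence is continued indefinitely, it can diverge. We give a closed-form divergent run whenever the consensus matrix has a $\pm1$ eigenvector with eigenvalue in $(0,1)$. For every covariance matrix that is not a multiple of the identity, one small consensus error causes divergence from a suitable starting vector, even if all later operations are exact. The cause is the ordering of the Lanczos step. Under additive errors of norm $\epsilon$, this ordering has worst-case excess $(2+o(1))\epsilon M^2$ when $M\to\infty$ and $\epsilon M^2$ is negligible relative to the spectral spread. One additional scalar per iteration removes a factor $M$ from the upper bound.

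## I. Motivation and Related Work

Eigenvalue-based spectrum sensing requires the spectrum of a covariance matrix whose underlying samples are held by different sensors. Penna and Stańczak [1] removed the fusion center from this computation by using average consensus (AC) for every sum over the nodes. They obtained a decentralized power method (DPM) and a decentralized Lanczos algorithm (DLA). For the DLA they derived the error of one iteration, but no bound on its accumulation. They identified a nearly vanishing off-diagonal coefficient as a possible danger, and reported that the algorithm never diverged in simulation.

We determine how strong a worst-case guarantee for this algorithm can be. The *excess* is the largest output eigenvalue minus the true largest eigenvalue. Our results are as follows.

*(i)* For every symmetric positive semidefinite consensus matrix of accuracy $\epsilon$, and $M_0\le M\le c/\sqrt\epsilon$, the worst-case excess is of order $\epsilon M^2$ times the trace (Propositions 2 and 6). This includes an even number of AC iterations with symmetric weights on any network.

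*(ii)* If the consensus matrix has a $\pm1$ eigenvector with eigenvalue in $(0,1)$, there is an explicit run whose excess grows without bound (Proposition 1).

*(iii)* For any covariance matrix with two distinct eigenvalues and a suitable starting vector, a single small error makes the excess unbounded (Proposition 3).

*(iv)* For the underlying recurrence with additive errors, the sharp asymptotic constant in front of $\epsilon M^2$ is $2$ (Proposition 5).

The closest earlier work concerns rounding errors. Paige [2], [3] identified two stable orderings of the Lanczos step, A1 and A2, and the DLA uses A2. It is known that errors can accumulate in the inner product of consecutive vectors under A2 [3], [4]. For A1, Paige [5] showed that the computed eigenvalues leave the spectral interval by at most $O(M^{5/2})$ local errors; see [6] for later improvements. Greenbaum [7] interpreted the computed coefficients as exact for a larger matrix. Chen [8], building on Paige's augmentation [9], obtained such a model by a dilation into stacked copies of the matrix. Further recent work on the floating-point setting includes [10], [11].

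Our upper bound borrows the dilation idea of [8], [9]. It adds an exact one-step identity that isolates the total variation of the inner products of consecutive vectors. Our main contribution is the lower bounds, which show that this variation really moves the eigenvalues and that ordinary consensus produces it. We know of no earlier lower bound that separates the two orderings.

Section II states the problem and Section III collects preliminaries. Section IV gives the constructions, and Section V the matching upper bounds and their cost. Section VI discusses spectrum sensing, and Section VII concludes.

## II. Problem Statement

Each of $K$ nodes holds a vector $y[k]\in\mathbb C^N$. The matrix $Y$ has rows $y[k]^T$. The sample covariance matrix $R=YY^H/N$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_K$, orthonormal eigenvectors $u_1,\dots,u_K$, and trace $\tau>0$. We write $\langle x,x'\rangle=\operatorname{Re}(x^Hx')$, and use $\odot,\oslash$ for element-wise operations. The constants $C,c$ and those in $O(\cdot)$ are absolute.

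An AC call with inputs $x[1],\dots,x[K]$ returns $\mathrm{AC}[k](x)$ at node $k$. It is *$\epsilon$-accurate* if real inputs give real outputs and
$$\Big\|\mathrm{AC}[k](x)-\frac1K\sum_l x[l]\Big\|\le\frac{\epsilon}{K}\sum_l\|x[l]\|\quad\text{for all }k. \tag{1}$$
A *linear* AC routine returns $\sum_lW_{kl}x[l]$, where $W$ is real and $W\mathbf 1=\mathbf 1$. It satisfies (1) with $\epsilon(W)=\max_{k,l}|KW_{kl}-1|$. Running $I$ iterations with weight matrix $P$ gives $W=P^I$.

The DLA [1, Algorithm 2] starts from a unit vector $v_1$ and $\beta_1[k]=0$. In iteration $j$, node $k$ computes
$$\begin{aligned}
z[k]&=\mathrm{AC}[k]\big(v_j[\cdot]^*\,y[\cdot]\big), \qquad \alpha_j[k]=\tfrac{K^2}{N}\|z[k]\|^2,\\
w_j[k]&=\tfrac KN z[k]^Hy[k]-\alpha_j[k]v_j[k]-\beta_j[k]v_{j-1}[k],\\
\beta_{j+1}[k]&=\sqrt{K\,\mathrm{AC}[k]\big(|w_j[\cdot]|^2\big)},\qquad v_{j+1}[k]=w_j[k]/\beta_{j+1}[k].
\end{aligned}\tag{2}$$
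After $M$ iterations it forms the symmetric tridiagonal matrix $T[k]$ with diagonal $\alpha_1[k],\dots,\alpha_M[k]$ and off-diagonal $\beta_2[k],\dots,\beta_M[k]$. Its largest eigenvalue is the estimate $\hat\lambda_1[k]$. With exact AC, $\hat\lambda_1[k]\le\lambda_1$. We ask how large $\hat\lambda_1[k]-\lambda_1$ can be otherwise.

We consider runs with $w_j\ne0$ for $j<M$. In [1] the number of iterations is limited to $M\le K$. Our finite-$M$ bounds hold with or without this limit, and statements about $M\to\infty$ refer to the continued recurrence.

## III. Preliminaries

### A. The Perturbed Recurrence

Given a unit vector $q_1$, real numbers $a_j$ and error vectors $f_j$, consider
$$w_j=Rq_j-a_jq_j-b_jq_{j-1}+f_j,\qquad b_{j+1}=\|w_j\|,\qquad q_{j+1}=w_j/b_{j+1}, \tag{3}$$
with $b_1=0$. Let $T^\circ$ be the $M\times M$ tridiagonal matrix of the $a_j$ and $b_j$. Put $\eta_j=\langle q_j,w_j\rangle$ and $\eta_0=0$. The two orderings are
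$$\text{A2:}\quad a_j=\langle q_j,Rq_j\rangle,\quad\text{which gives}\quad \eta_j=-\eta_{j-1}+\langle f_j,q_j\rangle; \tag{4}$$
$$\text{A1:}\quad a_j=\langle q_j,Rq_j-b_jq_{j-1}\rangle,\quad\text{which gives}\quad \eta_j=\langle f_j,q_j\rangle. \tag{5}$$

**Lemma 1.** *Suppose both AC calls of iteration $j$ are $\epsilon_j$-accurate, with $\epsilon_j\le1/2$. Put $\bar\epsilon_j=\epsilon_j+\epsilon_{j-1}+\epsilon_{j-2}$, where $\epsilon_j=0$ for $j\le0$. Then the DLA vectors $w_j$ satisfy (3) and (4) with $q_1=v_1$, and for every $k$,*
$$\|f_j\|+|\alpha_j[k]-a_j|+|\beta_j[k]-b_j|\le C\bar\epsilon_j(\tau+b_j). \tag{6}$$

*Proof.* The scalar call has nonnegative inputs. Hence (1) gives $\beta_{j+1}[k]=b_{j+1}(1+O(\epsilon_j))$ and $v_{j+1}[k]=q_{j+1}[k](1+O(\epsilon_j))$.

For the vector call, write $Kz[k]^T=v_j^HY+\xi[k]^T$. By (1) and the Cauchy–Schwarz inequality, $\|\xi[k]\|\le\epsilon_j\|v_j\|\sqrt{N\tau}$. Thus the vector with entries $\frac KNz[k]^Hy[k]$ is within $\epsilon_j\tau\|v_j\|$ of $Rv_j$, and $\alpha_j[k]=v_j^HRv_j+O(\epsilon_j\tau)$. Substitution in (2) proves (6). ∎

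### B. The Recurrence in a Plane

Let $u,u'$ be orthonormal eigenvectors of $R$ with eigenvalues $\lambda>\lambda'$, and put $g=\lambda-\lambda'$. Suppose that $q_1$ and all $f_j$ lie in their real span. Identify $tu'+t'u$ with the complex number $t+it'$.

Fix $\nu\in\{0,1\}$, put $\sigma_j=(-1)^{j-\nu}$, and write
$$q_j=e^{i\phi_j},\quad \phi_j=(j-\nu)\tfrac\pi2+\sigma_j\theta_j,\qquad w_j=(\sigma_jh_j+is_j)q_j,\qquad f_j=(\sigma_je_j+ir_j)q_j .$$
Thus $\theta_j$ measures the deviation of $q_j$ from $\pm u'$ when $\sigma_j=1$, and from $\pm u$ when $\sigma_j=-1$.

**Lemma 2.** *Under A2, with $h_0=s_0=0$ and as long as $s_j>0$, the angles can be chosen so that*
$$h_j=h_{j-1}+e_j,\qquad s_j=s_{j-1}+\tfrac g2\sin2\theta_j+r_j,\qquad \theta_j+\theta_{j+1}=\arctan\frac{h_j}{s_j}. \tag{7}$$
*Moreover, $b_{j+1}=\sqrt{h_j^2+s_j^2}$. We have $a_j=\lambda'+g\sin^2\theta_j$ if $\sigma_j=1$, and $a_j=\lambda-g\sin^2\theta_j$ if $\sigma_j=-1$.*

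*Proof.* Direct calculation gives $a_j=\lambda'+g\sin^2\phi_j$ and $(R-a_j)q_j=\frac g2\sin(2\phi_j)\,iq_j$. Also $\sin2\phi_j=\sin2\theta_j$ and $b_jq_{j-1}=(\sigma_{j-1}h_{j-1}-is_{j-1})q_j$. Dividing (3) by $q_j$ and taking real and imaginary parts gives the first two equations. The third follows from $\phi_{j+1}=\phi_j+\frac\pi2-\sigma_j\arctan(h_j/s_j)$. ∎

### C. Alternating Tridiagonal Matrices

**Lemma 3.** *Suppose $n\ge2$ consecutive rows and columns of a symmetric tridiagonal matrix $T$ have diagonal entries alternately at least $a$ and $a'$, and off-diagonal entries at least $b\ge0$. Then*
$$\lambda_{\max}(T)\ge\frac{a+a'}2+\sqrt{\Big(\frac{a-a'}2\Big)^2+4b^2\cos^2\frac{\pi}{n+1}} .$$

*Proof.* Pass to the principal block and lower its entries to $a,a',b$. Neither operation increases the largest eigenvalue.

Let $x$ be the positive eigenvector of the path adjacency matrix, with eigenvalue $\gamma=2\cos\frac\pi{n+1}$. Let $x'$ be $x$ with alternating signs. On the span of $x,x'$, the block minus $\frac{a+a'}2$ times the identity has diagonal entries $\pm b\gamma$ and off-diagonal entry $\pm\frac{a-a'}2$. Its larger eigenvalue is the square root above. ∎

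## IV. Lower Bound Constructions

### A. An Explicit Divergent Run

The first example uses one noiseless source, received identically by all nodes.

**Proposition 1.** *Let the AC routine be linear, with $W\chi=\mu\chi$ for some $\chi\in\{\pm1\}^K$ and $0<\mu<1$. Let all nodes hold the same nonzero data vector, and start from*
$$v_1=x=\frac{\sqrt\mu\,\mathbf 1+i\chi}{\sqrt{K(1+\mu)}} .$$
*Then at every node $\alpha_j[k]=\mu\lambda_1$ for odd $j$, $\alpha_j[k]=\lambda_1$ for even $j$, and*
$$\beta_j[k]=\kappa\lambda_1\lfloor j/2\rfloor,\qquad \kappa=(1-\mu)\sqrt{\mu/(1+\mu)} .$$
*Consequently, for all $M\ge2$,*
$$\frac{\hat\lambda_1[k]-\lambda_1}{\lambda_1}\ge\frac{1-\mu}{2}\left(\sqrt{1+\frac{4\mu}{1+\mu}\Big\lfloor\frac M2\Big\rfloor^2}-1\right). \tag{8}$$

*Proof.* Scale so that $\lambda_1=1$, that is, $\|y[k]\|^2=N/K$. Then (2) reads
$$\alpha_j[k]=K|(Wv_j)[k]|^2,\qquad w_j[k]=(Wv_j)[k]-\alpha_j[k]v_j[k]-\beta_j[k]v_{j-1}[k].$$
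Put $u=\mathbf 1/\sqrt K$. For $v_j=\pm u$ we get $\alpha_j[k]=1$ and $Wu-u=0$. For $v_j=\pm x$ we get
$$\alpha_j[k]=\frac{\mu+\mu^2}{1+\mu}=\mu,\qquad Wx-\mu x=\kappa u .$$
All entries of $u$ and $x$ have modulus $1/\sqrt K$, so the scalar AC is exact on their multiples.

It follows by induction that $v_1,v_2,\dots$ is the periodic sequence $x,u,-x,-u,\dots$. Indeed, $w_j=(\beta_j+\kappa)v_{j+1}$ for odd $j$, and $w_j=\beta_jv_{j+1}$ for even $j$. This gives the coefficients, and Lemma 3 on the last two rows gives (8). ∎

With Metropolis weights, the hypothesis holds on the $d$-dimensional hypercube, $d\ge2$, with $\mu=\big(\frac{d-1}{d+1}\big)^I$. It also holds on rings whose length is divisible by four, with $\mu=3^{-I}$.

The scalar consensus errors that [1] singles out as potentially critical vanish in this run. On the same input, the DPM returns $\lambda_1(1+\mu^{2M+1})/(1+\mu^{2M-1})$, which converges to $\lambda_1$.

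### B. Arbitrary Networks

Quadratic growth does not require any symmetry of the network.

**Proposition 2.** *There are absolute constants $M_0$ and $c>0$ with the following property. Let $W$ be symmetric and positive semidefinite, with $W\mathbf 1=\mathbf 1$ and $\epsilon=\epsilon(W)>0$. Then there are data of rank one and a unit starting vector such that, at every node,*
$$\hat\lambda_1[k]-\lambda_1\ge\frac{\epsilon M^2}{20}\,\lambda_1\qquad\text{for }M_0\le M\le c/\sqrt\epsilon .$$

*Proof.* The matrix $KW-\mathbf 1\mathbf 1^T$ is positive semidefinite and has zero row sums. Hence some diagonal entry equals $\epsilon$, and its row contains a negative entry. Label the two corresponding nodes $1,2$, and let $D$ be their $2\times2$ block. Then
$$\mu:=\tfrac14(D_{11}+D_{22}-2D_{12})\in[\epsilon/4,\epsilon].$$
Give both nodes the same data vector, of squared norm $N/2$. Give all other nodes zero data and zero starting values, so that their entries of $v_j$ remain zero.

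We work in $\mathbb R^2$ with $u=(1,1)^T/\sqrt2$ and $u'=(1,-1)^T/\sqrt2$. Here $R=uu^T$ and $\lambda_1=\tau=g=1$. We use Lemma 2 with $\nu=1$ and $\theta_1=\delta:=\sqrt\mu$.

*The local errors.* Put $G=\mathbf 1\mathbf 1^T+D$. For a unit vector $q$, define
$$v=q\oslash\sqrt{G(q\odot q)},\qquad m=Gv,\qquad \Psi(q)=\tfrac12\,m\odot(\mathbf 1-m\odot v).$$
Then (2) gives $w_j=\Psi(q_j)-b_jq_{j-1}+O(\epsilon b_j)$. For $j=1$ the same formula holds with $v=q$.

The function $\langle\Psi(q),q\rangle$ is even in $q$, is smooth in $(q,D)$ for small $D$, and vanishes for $D=0$. It is therefore $O(\epsilon)$-Lipschitz on the unit circle. We evaluate it at two points.

At $q=u'$, for either definition of $v$, we have $m=(\mathbf 1^Tv)\mathbf 1+Du'+O(\epsilon^2)=O(\epsilon)$. Since $\mathbf 1^Tu'=0$,
$$\langle\Psi(u'),u'\rangle=\tfrac12u'^TDu'+O(\epsilon^2)=\mu+O(\epsilon^2).$$

At $q=u$, put $d=D\mathbf 1$ and $\bar d=(d_1+d_2)/2$. Up to $O(\epsilon^2)$,
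$$\sqrt2\,v_k=1-\tfrac14d_k,\qquad \sqrt2\,m_k=2+d_k-\tfrac12\bar d,\qquad m_kv_k=1+\tfrac14(d_k-\bar d).$$
The first-order terms cancel when summed over $k$, so $\langle\Psi(u),u\rangle=O(\epsilon^2)$.

Together with Lemma 1, this gives, as long as $b_j=O(1)$,
$$e_j=\mu\,\mathbb 1_{\{j\text{ odd}\}}+O\big(\mu(|\theta_j|+b_j+\mu)\big),\qquad r_j=O(\mu). \tag{9}$$

*The growth.* Put $n_j=\lceil j/2\rceil$, and write $s_j=\delta n_j\rho_j$ for $j\ge1$. Suppose that for all $l\le j$,
$$|\theta_l|\le4\delta l,\qquad \tfrac12\le\rho_l\le2,\qquad 0\le h_l\le2\mu n_l. \tag{10}$$
This holds for $j=1$, where $\rho_1=1+O(\delta)$.

By (7), $|\theta_{j+1}|\le4\delta(j+1)$, and $b_l=O(\delta l)$ for $l\le j+1$. Summing (9) gives $h_l=\mu n_l(1+O(\delta l))$ for $l\le j+1$. Next,
$$s_{j+1}-s_{j-1}=\sin(\theta_j+\theta_{j+1})\cos(\theta_j-\theta_{j+1})+O(\mu)=\frac{\delta}{\rho_j}\big(1+O(\delta j)\big).$$
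Since $n_{j+1}=n_{j-1}+1$, this becomes
$$\rho_{j+1}=\Big(1-\frac1{n_{j+1}}\Big)\rho_{j-1}+\frac1{n_{j+1}}\cdot\frac1{\rho_j}+O(\delta),$$
where the first term is absent for $j=1$.

The main term is a convex combination of $\rho_{j-1}$ and $1/\rho_j$. Hence $\max_{l\le j}|\log\rho_l|$ increases by at most $O(\delta)$ per step, and $\rho_{j+1}=1+O(\delta j)$. If $\delta M$ is below a small absolute constant, these estimates restore (10) for $j+1$. They therefore hold throughout the run.

*The last two rows.* Let $j\in\{M-1,M\}$ be even. Then $n_j=n_{j-1}$, so (7) gives $\theta_j=O(\mu M^2)$. By Lemmas 1 and 2, at every node,
$$\alpha_j[k]\ge1-O(\mu+\mu^2M^4),\qquad \beta_M[k]\ge\delta\lfloor M/2\rfloor\big(1-O(\delta M)\big).$$
The other diagonal entry is nonnegative. Lemma 3 with $n=2$, and the inequality $\frac12+\sqrt{\frac14+b^2}\ge1+b^2-b^4$, give
$$\hat\lambda_1[k]-1\ge\mu\lfloor M/2\rfloor^2\big(1-O(\delta M)\big)-O(\mu).$$
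For large $M_0$ and small $c$, this is at least $\mu M^2/5\ge\epsilon M^2/20$. ∎

### C. A Single Consensus Error

One might hope that improving the consensus accuracy during the run restores stability. The next result shows that even exact consensus cannot undo an earlier error.

**Proposition 3.** *Let $R$ be any sample covariance matrix with $g=\lambda_1-\lambda_K>0$, and let $0<\epsilon\le g/(16\lambda_1)$. Suppose that the first vector AC call returns $1+\epsilon$ times the true average at every node, and that all other calls are exact. Then there is a unit starting vector such that, for every node and all $M\ge4$,*
$$\hat\lambda_1[k]-\lambda_1\ge\frac g2\left(\sqrt{1+\frac{(M-3)\epsilon\lambda_1}{g}}-1\right)-\frac{4\epsilon\lambda_1}{M-3}. \tag{11}$$
*In particular, $\hat\lambda_1[k]\to\infty$.*

*Proof.* Use Lemma 2 with $u=u_1$, $u'=u_K$, $\nu=0$ and $\theta_1\in(0,\pi/4]$. All nodes have the same coefficients, and $f_j=0$ for $j\ge2$. The first step is
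$$w_1=(1+\epsilon)\big[(R-a_1)q_1-\epsilon a_1q_1\big],\qquad a_1=\lambda_1-g\sin^2\theta_1 .$$
Thus $s_1=(1+\epsilon)\frac g2\sin2\theta_1$, and for all $j\ge1$,
$$h_j=h:=\epsilon(1+\epsilon)a_1\in[\epsilon\lambda_1/2,\,2\epsilon\lambda_1].$$

We choose $\theta_1$ so that every $\theta_j$ is nonnegative. The shooting argument is of the kind used for positive solutions of nonlinear recurrences; compare [12].

The ratio $\psi(\theta_1)=h/s_1=2\epsilon a_1/(g\sin2\theta_1)$ decreases continuously from $\infty$ to at most $1/8$. Define $\theta_-<\theta_+$ by $\psi(\theta_-)=1$ and $\psi(\theta_+)=\tan\theta_+$. On $J_2=[\theta_-,\theta_+]$ we have $s_1\ge h$ and $\theta_2\ge0$, with $\theta_2=0$ at $\theta_+$.

At $\theta_-$ we have $\sin2\theta_-\le1/8$. Hence $\theta_2=\pi/4-\theta_->0.72$ and $s_2\ge0.49g$. Since $h\le g/8$, it follows that $\theta_3<0.26-0.72<0$.

Suppose now that $J_n\subseteq J_2$ is a closed interval on which $\theta_1,\dots,\theta_n\ge0$. Suppose also that $\theta_n=0$ at one endpoint $t$, and that $\theta_{n+1}<0$ at the other. By (7), on $J_n$ we have $\theta_1,\dots,\theta_n\le\pi/4$ and $h\le s_1\le\dots\le s_n$. In particular, $\theta_{n+1}$ is continuous there.

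At $t$ we have $\theta_{n+1}=\arctan(h/s_n)\in(0,\pi/4]$. Therefore $s_{n+1}>s_n$, and
$$\theta_{n+2}=\arctan(h/s_{n+1})-\arctan(h/s_n)<0 .$$
Let $J_{n+1}\subseteq J_n$ run from $t$ to the nearest zero of $\theta_{n+1}$ in $J_n$. It has the same properties with $n+1$ in place of $n$. Choose $\theta_1$ in the intersection of these nested compact intervals.

For this choice and $j\ge2$, subadditivity of the sine gives
$$s_{j+1}-s_{j-1}\ge\frac g2\sin\big(2\theta_j+2\theta_{j+1}\big)=\frac{ghs_j}{s_j^2+h^2}\ge\frac{gh}{2s_j}.$$
Hence $s_js_{j+1}\ge(j-1)gh/2$. Since $s_j$ is nondecreasing, $b_M^2\ge s_{M-1}^2\ge(M-3)gh/2$.

Finally, $\theta_{M-1}$ and $\theta_M$ are at most $h/s_{M-1}$. The last two diagonal entries are therefore within $gh^2/s_{M-1}^2\le2h/(M-3)$ of $\lambda_1$ and $\lambda_K$, in some order. Lemma 3 with $n=2$ yields (11). ∎

## V. Error and Complexity Analysis

### A. Backward Error

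We now show that the growth found above is the worst possible. Let $\mathcal H$ be the real Hilbert space of square-summable sequences $x=(x_0,x_1,\dots)$ in $\mathbb C^K$. Let $\mathcal R$ apply $R$ to each term, and write $t_+=\max\{t,0\}$.

The quadratic forms in the next proof were suggested by the matrix factorization approach to the discrete Neumann system [13]. No result from that theory is needed.

**Proposition 4.** *Let (3) hold for $j\le M$, with arbitrary real $a_j$. Then there is a bounded symmetric operator $\hat{\mathcal R}$ on $\mathcal H$ for which $M$ exact Lanczos steps from $(q_1,0,0,\dots)$ produce $T^\circ$, and*
$$-\Delta_-\preceq\hat{\mathcal R}-\mathcal R\preceq\Delta_+,\qquad \Delta_\pm=3\sum_{j=1}^M\|f_j\|+4\sum_{j=1}^M\big(\pm(\eta_{j-1}-\eta_j)\big)_+ . \tag{12}$$

*Proof.* Let $Q_0$ be the quadratic form of $\mathcal R$. For $1\le j\le M$, put
$$Q_j(x)=Q_0(x)+2\sum_{n\ge0}\langle q_j,x_n\rangle\langle w_j,x_{n+1}-x_n\rangle .$$
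Fix $j$, and decompose $x_n=p_n+c_nq_j$ with $\langle p_n,q_j\rangle=0$ and $c_n$ real. Define
$$x'_n=p_n+c_{n+1}q_j,\qquad d_n=c_n-c_{n+1}.$$
The map $x\mapsto(c_0,x')$ is an orthogonal isomorphism from $\mathcal H$ onto $\mathbb R\oplus\mathcal H$. We have
$$\begin{aligned}
Q_0(x')-Q_0(x)&=-2\sum_nd_n\langle Rq_j,p_n\rangle-\langle q_j,Rq_j\rangle c_0^2,\\
Q_j(x')-Q_0(x')+2c_0\langle w_j,x_0'\rangle&=2\sum_nd_n\big(\langle w_j,p_n\rangle+\eta_jc_{n+1}\big),\\
Q_0(x)-Q_{j-1}(x)&=2\sum_nd_n\big(\langle b_jq_{j-1},p_n\rangle+\eta_{j-1}c_n\big).
\end{aligned}$$
The second line is summation by parts, and the third uses $w_{j-1}=b_jq_j$. Furthermore,
$$2\sum_nd_nc_{n+1}=c_0^2-\sum_nd_n^2,\qquad 2\sum_nd_nc_n=c_0^2+\sum_nd_n^2 .$$
Adding the three lines and $a_jc_0^2$, and using (3), gives
$$\begin{aligned}
&a_jc_0^2+2c_0\langle w_j,x_0'\rangle+Q_j(x')-Q_{j-1}(x)\\
&\qquad=2\sum_nd_n\langle f_j,p_n\rangle+\langle f_j,q_j\rangle c_0^2+(\eta_{j-1}-\eta_j)\sum_nd_n^2 .
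\end{aligned}\tag{13}$$
Since $\sum d_n^2\le4\sum c_n^2$, the first two terms on the right have total absolute value at most $3\|f_j\|\|x\|^2$. The last sum lies in $[0,4\|x\|^2]$.

Apply these maps successively for $j=1,\dots,M$. This gives orthogonal coordinates $(t_1,\dots,t_M,\tilde x)$ on $\mathcal H$, with $t_1=\langle q_1,x_0\rangle$. Define $\hat{\mathcal R}$ by the quadratic form
$$t^TT^\circ t+2t_M\langle w_M,\tilde x_0\rangle+Q_M(\tilde x). \tag{14}$$
Only the last coordinate of $t$ is coupled to $\tilde x$, so the exact Lanczos process produces $T^\circ$.

For $j<M$, the term $2c_0\langle w_j,x'_0\rangle$ in (13) equals $2b_{j+1}t_jt_{j+1}$. Hence the left sides of (13) sum to (14) minus $Q_0(x)$. The successive sequences have norm at most $\|x\|$, which proves (12). ∎

### B. The Sharp Constant

**Proposition 5.** *Under A2 with $\|f_j\|\le\epsilon$, for all $M$,*
$$\lambda_{\max}(T^\circ)\le\lambda_1+2\epsilon M^2+5\epsilon M .$$
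*Conversely, for every $R$ with $g=\lambda_1-\lambda_K>0$, there are a starting vector and errors of norm $\epsilon$ for which*
$$\lambda_{\max}(T^\circ)\ge\lambda_1+(2-o(1))\epsilon M^2\qquad\text{as }M\to\infty,\ \ \epsilon M^2/g\to0 .$$

*Proof.* By (4), $|\eta_j|\le j\epsilon$. Therefore
$$4\sum_j(\eta_{j-1}-\eta_j)_+=2\sum_j|\eta_j-\eta_{j-1}|-2\eta_M\le2\epsilon M^2+2\epsilon M .$$
Proposition 4 gives the upper bound.

For the converse, use Lemma 2 with $u=u_1$, $u'=u_K$, $\nu=1$, $e_j=\epsilon$ and $r_j=0$. Let $\theta_1=\theta\in(0,\pi/4)$ solve $\sin2\theta\tan2\theta=2\epsilon/g$. Then (7) has the exact solution
$$\theta_j=\theta,\qquad h_j=j\epsilon,\qquad s_j=\tfrac12jg\sin2\theta .$$
Here $\theta^2=(1+o(1))\epsilon/(2g)$. The diagonal entries alternate between $\lambda_K+O(\epsilon)$ and $\lambda_1-O(\epsilon)$. In the last $\lfloor\sqrt M\rfloor$ rows, the off-diagonal entries are at least $b=(1-o(1))M\sqrt{g\epsilon/2}$. Lemma 3 gives an excess of at least $(4-o(1))b^2/g-O(\epsilon)=(2-o(1))\epsilon M^2$. ∎

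### C. DLA Error

**Proposition 6.** *There are absolute constants $C_1,c_1>0$ with the following property. Let both AC calls of iteration $j$ be $\epsilon_j$-accurate, and suppose that*
$$S=\sum_{j=1}^M(M-j+1)\epsilon_j\le c_1 .$$
*Put $\Delta=C_1\tau S$. Then at every node:*

*(i) All eigenvalues of $T[k]$ lie in $[\lambda_K-\Delta,\lambda_1+\Delta]$.*

*(ii) Let $\omega=|u_1^Hv_1|>0$ and $0<\delta\le\lambda_1$. If $\Delta\le\omega\delta/4$ and $M>1+\sqrt{\lambda_1/\delta}\,\log_2(4/\omega)$, then $|\hat\lambda_1[k]-\lambda_1|\le\delta$.*

*Proof.* By (4), $|\eta_j|\le\sum_{l\le j}\|f_l\|$. Hence
$$\Delta_\pm\le11\sum_j(M-j+1)\|f_j\| . \tag{15}$$

We first show that $b_j\le2\tau$ for $j\le M$. Suppose this holds up to some $j<M$. For small $c_1$, (3) and (6) give $b_{j+1}\le4\tau$. Thus $\|f_l\|=O(\bar\epsilon_l\tau)$ for $l\le j+1$. Proposition 4 and (15), applied to the first $j+1$ steps, bound the norm of their tridiagonal matrix by $\lambda_1+O(\tau S)\le2\tau$. Since $b_{j+1}$ is an entry of that matrix, the induction is complete.

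It follows that $\Delta_\pm=O(\tau S)$, and (6) gives $\|T[k]-T^\circ\|=O(\tau S)$. Replace $T^\circ$ by $T[k]$ in (14). The resulting operator $\hat{\mathcal R}$ is within $\Delta$ of $\mathcal R$ and has Lanczos matrix $T[k]$. This proves (i).

For (ii) we use the standard Chebyshev argument. Choose the phase of $u_1$ so that $\langle u_1,v_1\rangle=\omega$. Put $\hat u=(u_1,0,\dots)$ and $\hat v=(v_1,0,\dots)$. Let $\Pi$ be the spectral projection of $\hat{\mathcal R}$ onto $[\lambda_1-\delta/2,\infty)$.

Since $\|(\hat{\mathcal R}-\lambda_1)\hat u\|\le\Delta$, we have $\|\hat u-\Pi\hat u\|\le2\Delta/\delta$. Hence $\|\Pi\hat v\|\ge\omega/2$.

Suppose that $\hat\lambda_1[k]<\lambda_1-\delta$. Let $p$ be the Chebyshev polynomial of degree $M-1$ for $[-\delta,\lambda_1-\delta]$, an interval that contains the spectrum of $T[k]$. The norm of $p(\hat{\mathcal R})\hat v$ equals that of the first column of $p(T[k])$, so it is at most $1$.

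On $[\lambda_1-\delta/2,\infty)$, however, $p\ge\frac12\,2^{(M-1)\sqrt{\delta/\lambda_1}}>2/\omega$. This is a contradiction. The upper estimate follows from (i). ∎

For constant accuracy, $S\le\epsilon M^2$. Thus, for every $W$ in Proposition 2 and $M_0\le M\le c/\sqrt\epsilon$, after decreasing $c$ if necessary,
$$\frac{\epsilon M^2}{20}\ \le\ \sup_{Y,\,v_1,\,k}\frac{\hat\lambda_1[k]-\lambda_1}{\operatorname{tr}R}\ \le\ C_1\epsilon M^2 . \tag{16}$$
Proposition 3 shows that the weight $M$ on the first error also has the correct order.

### D. Complexity

Within the range of (16), a worst-case excess of at most $\delta\tau$ requires consensus accuracy of order $\delta/M^2$, and this order suffices.

The classical ordering A1 avoids one factor $M$, and it fits into the same two consensus rounds. During the vector call, let the nodes also average one real scalar, obtaining
$$\gamma_j[k]=K\,\mathrm{AC}[k]\big(\operatorname{Re}(v_j[\cdot]^*v_{j-1}[\cdot])\big),\qquad \gamma_1[k]=0,$$
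and replace the diagonal coefficient by
$$\alpha_j[k]=\tfrac{K^2}N\|z[k]\|^2-\beta_j[k]\gamma_j[k]. \tag{17}$$

**Proposition 7.** *Suppose the additional scalar average also satisfies (1) with accuracy $\epsilon_j$. Then Proposition 6 holds for the algorithm modified by (17), with $S=\sum_{j\le M}\epsilon_j$.*

*Proof.* We have $\gamma_j[k]=\langle q_j,q_{j-1}\rangle+O(\bar\epsilon_j)$, so Lemma 1 holds with (5) in place of (4). Now $|\eta_j|\le\|f_j\|$, and (15) is replaced by $\Delta_\pm\le11\sum_j\|f_j\|$. The rest of the proof is unchanged. ∎

In the accounting of [1], a node of degree $d$ now sends $I(MN+2M)d$ information units instead of $I(MN+M)d$. The number of sequential consensus rounds remains $2M$. Under the single error of Proposition 3, with $\epsilon\le c_1$, the modified algorithm has excess $O(\epsilon\tau)$ for all $M$.

## VI. Implications for Spectrum Sensing

Roy's test compares $\hat\lambda_1[k]$ with a threshold, so an excess can turn a correct noise-only decision into a false alarm. Proposition 6 bounds this effect for every realization of the samples.

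The effect can be substantial at moderate iteration counts. With $\mu=10^{-2}$, the bound (8) gives an estimate at least 20% too large at $M=10$, and at least 60% too large at $M=20$. With $\mu=10^{-3}$, it gives at least 9% at $M=20$.

In Propositions 1 and 3, all nodes compute the same tridiagonal matrix. A final consensus round on the test statistics, as suggested in [1], therefore cannot correct the error.

## VII. Conclusion

For symmetric positive semidefinite consensus matrices and $M_0\le M\le c/\sqrt\epsilon$, the worst-case excess of the DLA is of order $\epsilon M^2$ times the trace. When the recurrence is continued, it can diverge under ordinary linear consensus, or after a single error. The mechanism is the persistent alternating term in (4), which one additional scalar per iteration removes.

These are worst-case statements about the unfiltered output of the algorithm. The constructions use chosen starting vectors in two-dimensional invariant subspaces, where the exact process would stop after two steps. In Propositions 1 and 2, the first off-diagonal coefficients are of order $\sqrt\mu\,\lambda_1$, well above the error level $\mu\lambda_1$. The lower bounds do not cover stopping rules with a tolerance that large, or the removal of spurious eigenvalues. The typical excess for random starting vectors, and the analogue of (16) for indefinite consensus matrices, remain open.
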